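\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{float}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\av}[1]{\langle#1\rangle}

\begin{document}

\title[Admissibility of the unbiased estimator]{Admissibility of the unbiased estimator for exponential families of distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hudson extended the James--Stein estimator to exponential families in which the observation $X$ is unbiased for the natural parameter, and so proved that $X$ is inadmissible in dimension $d\geq3$. We study the remaining dimensions. For independent observations with an exponential moment, and for dependent observations with a bounded natural parameter set, $X$ is admissible under quadratic risk if and only if $d\leq2$ and the reciprocal of the carrier density is a Laplace transform. Thus one or two gamma variables are admissible for their shapes, whereas a beta variable is admissible for its mean exactly when its precision is an integer. The proof extends Brown's integral test from the normal mean to continuous exponential families, for priors which may be discrete and are subject only to growth and structure conditions. Explicit dominating estimators show that the growth rates in these conditions are sharp.

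\bigskip
\noindent Keywords: Exponential families, Hudson's identity, dependent observations, admissibility, Stein's phenomenon, generalized Bayes estimator, quadratic risk

\bigskip
\noindent AMS Subject Classification: 62C15, 62F10
\end{abstract}
\maketitle

\section{Introduction}

Let $Y=(Y_1,...,Y_d)$ be a random vector, possibly with dependent components, which has the density
\begin{equation}\label{den}
p_\theta(y)=\exp\{\theta\cdot y-\psi(\theta)\}\,h(y)\,,\quad y\in\R^d\,.
\end{equation}
The carrier $h\geq0$ is known. The parameter $\theta$ runs over the whole natural parameter set $\Theta=\{\theta:\int e^{\theta\cdot y}h(y)\,dy<\infty\}$, which is assumed to have interior points. An estimator $\delta=\delta(Y)$ is judged by its quadratic risk
$$
\cR(\theta,\delta)=\E_\theta\norm{\delta-\theta}^2\,.
$$
It is admissible if no estimator dominates it, that is, has a risk which is nowhere larger and somewhere smaller.

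When $h$ is smooth and vanishes on the boundary of its support, the minimum variance unbiased estimator of $\theta$ is
\begin{equation}\label{X}
X=-\nabla\ln h(Y)\,.
\end{equation}
The basic example is the class of Hudson \cite{Hudson}. It consists of independent observations $X_i$ which satisfy the identity
$$
\E_\theta(X_i-\theta_i)g(X_i)=\E_\theta\, a(X_i)g'(X_i)
$$
for a fixed positive function $a$. If $b'=1/a$, then the variables $Y_i=b(X_i)$ follow the model \eqref{den}, and \eqref{X} is the observation itself. The functions $a(x)=1$, $a(x)=x$ and $a(x)=x(1-x/n)$ correspond to normal means, gamma shapes and beta laws with known precision $n$.

For normal means, Stein \cite{Stein56} proved that $X$ is admissible for $d\leq2$ and inadmissible for $d\geq3$, and James and Stein \cite{JS} gave an explicit improvement. Hudson carried the inadmissibility over to his whole class. Berger \cite{Berger} and Ghosh, Hwang and Tsui \cite{GHT} obtained further improved estimators from differential inequalities. Kologrivova and Pchelintsev \cite{KP} proposed the estimator $X-c\,b(X)/\norm{b(X)}$ in order to reach $d=2$ and dependent observations. They restrict $\theta$ to a bounded set on which $\E_\theta\norm{b(X)}^{-1}$ stays away from zero. Their work raises the question of whether, without such a restriction, $X$ can be improved for $d\leq2$ in some non-normal families, and in which ones.

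The known methods do not settle this question. If $h>0$ and $d\leq2$, the differential inequality for $X$ has only the zero solution. Admissible estimators are generalized Bayes by a theorem of Berger and Srinivasan \cite{BS} (see also \cite[Ch.~4]{Brown86}), but this condition is only necessary. The sufficient conditions of Karlin \cite{Karlin}, Zidek \cite{Zidek}, Ghosh and Meeden \cite{GM} and Brown and Hwang \cite{BH} work with a prior density. The prior of $X$, however, is discrete in the gamma and beta cases, and it charges the boundary of $\Theta$. Brown's integral test \cite{Brown71} allows such priors, but it concerns the normal mean, as do its refinements \cite{Srinivasan,Roshka}. Its analogues have been found for particular models, such as a Poisson mean \cite{Johnstone} and prediction with gamma scales \cite{LK}.

The aim of this paper is to answer the question. The dimension is not the only obstruction: $1/h$ must also be a Laplace transform. We show that these two conditions are sufficient under growth assumptions, and that they are not sufficient in general. The sufficiency comes from an integral test for generalized Bayes estimators in the model \eqref{den} with an arbitrary carrier. Its proof rests on Blyth's idea \cite{Blyth} of comparison with proper priors and ends with a differential inequality in the manner of \cite{Karlin}. The new step is the construction of these priors, in which the mass of the improper prior is moved as well as reweighted.

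Sect.~2 contains the criterion (Theorem~\ref{Th1}), the integral test (Theorem~\ref{Th2}) and the sharpness of the assumptions (Theorem~\ref{Th3}). Sect.~3 treats the normal, gamma, beta, Dirichlet and hyperbolic distributions. Sect.~4 gives exact risk values for an improvement in dimension one.

\bigskip
\section{Main results}

We study the estimator \eqref{X} under the following regularity condition, which holds for Hudson's families with finite variance.

\smallskip\noindent
$\mathbf{H}$: {\it $h$ is continuous on $\R^d$, the set $\{h>0\}$ is convex, $h$ is continuously differentiable on this set, and $\E_\theta\norm{X}^2<\infty$ for all $\theta\in\Theta$.}
\smallskip

Let $g=(g_1,...,g_d)$ be bounded, with each $g_i$ Lipschitz in $y_i$ uniformly in the other variables. Since $\nabla p_\theta=(\theta-X)p_\theta$, integration by parts gives the Stein--Hudson formula
\begin{equation}\label{stein}
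\cR(\theta,X+g(Y))-\cR(\theta,X)=\E_\theta\bigl(2\dv g(Y)+\norm{g(Y)}^2\bigr)\,.
\end{equation}

Below, $\nu$ is a positive measure on $\R^d$ which is not carried by a hyperplane and whose Laplace transform is finite everywhere. We write
$$
L(y)=\int e^{t\cdot y}\,\nu(dt)\,,\qquad V=\ln L\,.
$$
The letters $c,C$ denote positive constants, and $f\asymp g$ means $cg\leq f\leq Cg$. The decisive condition is

\smallskip\noindent
$\mathbf{L}$: {\it $h>0$ on $\R^d$ and $1/h$ is the Laplace transform of a positive measure $\nu$.}
\smallskip

Such a measure cannot be carried by a hyperplane, since then $\Theta$ would be empty. We also need one of two growth conditions.

\smallskip\noindent
$\mathbf{C}_1$: {\it $\nu$ is a product of measures on the line and $V(y)\leq Ce^{C\norm{y}}$.}

\noindent
$\mathbf{C}_2$: {\it $V(y)-\nabla V(0)\cdot y\asymp\norm{y}^p$ as $\norm{y}\to\infty$, for some $p\geq1$.}

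\begin{thm}\label{Th1}
Assume the condition $\mathbf{H}$.\\
a) If $X$ is admissible, then $d\leq2$ and $\mathbf{L}$ holds.\\
b) If $d\leq2$ and $\mathbf{L}$ holds with a measure satisfying $\mathbf{C}_1$ or $\mathbf{C}_2$, then $X$ is admissible.\\
c) Suppose either that $\Theta$ is bounded, or that the $Y_i$ are independent and $\E_\theta e^{\lambda\norm{X}}<\infty$ for some $\theta\in\Theta$ and $\lambda>0$. Then $X$ is admissible if and only if $d\leq2$ and $\mathbf{L}$ holds.
\end{thm}

\begin{rem}
In Hudson's class the function $V=-\ln h$ of one coordinate satisfies $V''=a(V')$. So $\mathbf{L}$ says that $a$ is the variance function of a second exponential family, whose natural parameter runs over the whole line. Part a) can also be derived from \cite{Hudson,Berger,BS}; we give a proof which constructs the improvements. The main assertion is b).
\end{rem}

{\bf Proof.} a) If $d\geq3$, the James--Stein field $g(y)=-(d-2)y/(1+\norm{y}^2)$ satisfies $2\dv g+\norm{g}^2<0$, and $X$ is inadmissible by \eqref{stein}. If $h$ vanishes somewhere, then $\{h>0\}$ lies in a half-space $\{\xi\cdot y>s\}$ with $\norm{\xi}=1$. There the field $g(y)=\xi/(1+(\xi\cdot y-s)_+)$ gives $2\dv g+\norm{g}^2=-\norm{g}^2<0$.

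It remains to consider the case where $d\leq2$, $h>0$ and $\mathbf{L}$ fails. We use the Widder--Devinatz theorem \cite[Ch.~6, \S5]{BCR}: a continuous function $F$ on $\R^d$ is the Laplace transform of a positive measure if and only if all matrices $(F(z_j+z_k))_{j,k}$ are positive semidefinite. It provides finitely many real $c_j$ and points $z_j$ with $\sum c_jc_k/h(z_j+z_k)<0$. Let $\chi$ be a continuous probability density supported in a small ball around the origin, and put
$$
f(y)=\frac1{h(y)}\sum_{j,k}c_jc_k\,\chi(y-z_j-z_k)\,.
$$
If the ball is small enough, then $\int f\,dy<0$. On the other hand,
$$
\E_\theta f(Y)=e^{-\psi(\theta)}\Bigl(\sum_jc_je^{\theta\cdot z_j}\Bigr)^2\int e^{\theta\cdot y}\chi(y)\,dy\geq0\,.
$$
Take a cube $\Pi=[-r,r]^d$ containing the support of $f$, and $\kappa>0$ such that $f_1=f+\kappa\mathbf{1}_\Pi$ has zero integral. Set $g=0$ outside $\Pi$. On $\Pi$ put $g(y)=-\int_{-r}^yf_1(s)\,ds$ if $d=1$. If $d=2$, put
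$$
g_1(y)=-\int_{-r}^{y_1}\bigl(f_1(s,y_2)-\bar f(y_2)\bigr)ds\,,\qquad g_2(y)=-\int_{-r}^{y_2}\bar f(s)\,ds\,,
$$
where $\bar f(y_2)$ is the average of $f_1(\cdot,y_2)$ over $[-r,r]$. Each $g_i$ vanishes for $y_i=\pm r$, so \eqref{stein} applies, and $\dv g=-f_1$. Hence, for small $c>0$ and all $\theta$,
$$
\cR(\theta,X+cg)-\cR(\theta,X)\leq\bigl(c^2\sup\norm{g}^2-2c\kappa\bigr)\Pb_\theta(Y\in\Pi)<0\,.
$$

b) Under $\mathbf{L}$ we have $X=\nabla V(Y)$ and $hL=1$. Apply Theorem~\ref{Th2}\,a) below with $\mu=1$.

c) We check that $\mathbf{L}$ implies $\mathbf{C}_2$ in the first case and $\mathbf{C}_1$ in the second. If $\theta$ is interior to the convex hull of the support of $\nu$, then $V(y)-\theta\cdot y\geq c\norm{y}-C$, and so $\theta\in\Theta$. Thus $\nu$ has compact support when $\Theta$ is bounded. Since $\nabla V(0)$ is such an interior point, $\mathbf{C}_2$ holds with $p=1$.

In the second case $L$ factorizes, so $\nu$ is a product and $V(y)=\sum V_i(y_i)$. The convex function $U(y)=V_i(y)-\theta_iy$ satisfies $\int e^{\lambda|U'|-U}dy<\infty$. In particular, $U\geq1$ for large $|y|$. Considering separately the points where $\lambda|U'|\leq2U$ and where $\lambda|U'|>2U$, we get for such $y$
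$$
|(\ln U)'|\leq\frac2\lambda\bigl(1+e^{\lambda|U'|-U}\bigr)\,.
$$
Hence $\ln U(y)\leq2|y|/\lambda+C$, which gives $\mathbf{C}_1$. \qed

\bigskip
Now let the carrier $h$ be an arbitrary measurable function, and put
$$
\delta_\nu=\nabla V(Y)\,,\qquad m=hL\,.
$$
These are the generalized Bayes estimator and the marginal density for the prior $e^{\psi(t)}\nu(dt)$. We allow $\nu$ to charge the boundary of $\Theta$, where $\psi$ may be infinite. Let $\mu$ be a positive continuous function on $[0,\infty)$ which is regularly varying at infinity, and set
$$
\cI=\int_1^\infty\frac{dr}{r^{d-1}\mu(r)}\,.
$$

\begin{thm}\label{Th2}
For every $d\geq1$ and every model \eqref{den} the following holds.\\
a) If $\nu$ satisfies $\mathbf{C}_1$ or $\mathbf{C}_2$, $m(y)\leq\mu(\norm{y})$ and $\cI=\infty$, then $\delta_\nu$ is admissible.\\
b) If $m(y)\geq\mu(\norm{y})$ and $\cI<\infty$, then $\delta_\nu$ is inadmissible.
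\end{thm}

Part b) follows the arguments of Stein \cite{Stein55} and Brown \cite{Brown71}. It is included to show that the test in a) is exact.

\smallskip
{\bf Proof.} a) Translating $\theta$ and multiplying $\nu$ by a constant, with the corresponding change of $h$, we may assume that $\nu$ is a probability measure with mean zero. This does not change $m$, and now $V\geq V(0)=0$. We write $\av{\cdot}$ for the expectation in $t$ under the posterior law
$$
\nu_y(dt)=e^{t\cdot y-V(y)}\nu(dt)\,.
$$
Thus $\av{t}=\nabla V(y)$, and $\sigma^2(y):=\av{\norm{t-\nabla V(y)}^2}$ is the Laplacian of $V$. Put $G(y)=\sup_{\norm{z-y}\leq1}\norm{\nabla V(z)}$. Then $\av{e^{\pm t_i}}\leq e^{G}$, so $\nu_y(|t_i|>G+r)\leq2e^{-r}$ and
\begin{equation}\label{mom}
\av{\norm{t}^4}^{1/4}\leq C(1+G(y))\,.
\end{equation}

Suppose that $\cR(\theta,\delta_\nu+g)\leq\cR(\theta,\delta_\nu)$ on $\Theta$. We shall prove that $g=0$ almost everywhere on $\{m>0\}$. Note that $m$ grows at most polynomially.

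\smallskip
{\it Step 1. Moving the prior.} Let $A_t(y)=s(t)\cdot y-\varphi(t)$ be affine functions of $y$, measurable in $t$, such that
\begin{equation}\label{fin}
\int\bigl\langle\bigl(1+\norm{t-s(t)-\nabla V}^2\bigr)e^{-A_t}\bigr\rangle\,m\,dy<\infty\,.
\end{equation}
Define
$$
u(y)=\av{e^{-A_t}}\,,\qquad v(y)=\av{(t-s(t)-\nabla V)e^{-A_t}}\,.
$$
With $\theta(t)=t-s(t)$ we have the equality of measures
$$
e^{-A_t(y)}\nu_y(dt)\,m(y)\,dy=e^{\theta(t)\cdot y}h(y)\,dy\;e^{\varphi(t)}\nu(dt)\,.
$$
So \eqref{fin} means that $\theta(t)\in\Theta$ for $\nu$-almost all $t$, and that the image of $e^{\varphi(t)+\psi(\theta(t))}\nu(dt)$ under $t\mapsto\theta(t)$ is a finite prior for which $\delta_\nu$ has finite Bayes risk. The Bayes risk of $\delta_\nu+g$ is not larger. Therefore $\int\norm{g}^2um\,dy<\infty$, and expanding the square gives
\begin{equation}\label{basic}
\int\norm{g}^2u\,m\,dy\leq2\int\norm{g}\,\norm{v}\,m\,dy\,.
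\end{equation}

In Steps 2 and 3 we deduce the following statement. There are $p\geq1$ and nonnegative functions $W,F$ with
\begin{equation}\label{WF}
W(y)\asymp(1+\norm{y})^p\,,\qquad\int_{\norm{y}\leq r}F^2dy\leq Cr^{d+2p-2}\quad(r\geq1)\,,
\end{equation}
such that for $0<\eps\leq1/16$ the integral $\Phi(\eps)=\int\norm{g}^2e^{-\eps W}m\,dy$ is finite and
\begin{equation}\label{key}
\Phi(\eps)\leq\eps\int\norm{g}\,F\,e^{-3\eps W/4}\,m\,dy\,.
\end{equation}

\smallskip
{\it Step 2. The condition $\mathbf{C}_2$.} By convexity, $G(y)\leq C(1+\norm{y})^{p-1}$. Let $q$ be the probability density proportional to $(1+\norm{z})^{-d-1}$, and put
$$
\phi(t)=\ln\int e^{t\cdot z-V(z)}q(z)\,dz\,,\qquad D=V(y)-t\cdot y+\phi(t)\,.
$$
By Fubini's theorem, $\av{e^D}=\int e^\phi d\nu=1$ for every $y$. For a lower bound, restrict the integral in
$$
e^D=\int e^{t\cdot(z-y)-V(z)+V(y)}q(z)\,dz
$$
to the ball with centre $y$ and radius $(1+\norm{t})^{-1}(1+\norm{y})^{1-p}$. The exponent is bounded there, so the negative part of $D$ satisfies
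$$
D_-\leq C\ln(2+\norm{y})+d\ln(e+\norm{t})\,.
$$
The function $\ln^2(e+r)$ is concave for $r\geq0$. Jensen's inequality and \eqref{mom} thus give $\av{D_-^2}^{1/2}\leq\ell(y)$, where $\ell(y)=C\ln(2+\norm{y})\geq1$.

Take $A_t(y)=\eps(t\cdot y-\phi(t))$, so that $s(t)=\eps t$ and $e^{-A_t}=e^{-\eps V}e^{\eps D}$. Since $\av{e^{2\eps D}}\leq1$, the condition \eqref{fin} follows from \eqref{mom} and the Cauchy--Schwarz inequality. Put $W=V+\ell$. Jensen's inequality gives $u\geq e^{-\eps W}$. Further,
$$
v=e^{-\eps V}\bigl(\av{(t-\nabla V)(e^{\eps D}-1)}-\eps\av{te^{\eps D}}\bigr)\,,
\qquad|e^{\eps D}-1|\leq\eps\bigl(D_-+4e^{D/2}\bigr)\,.
$$
Consequently
$$
\norm{v}\leq\eps e^{-\eps V}\bigl((\ell+5)\sigma+\norm{\nabla V}\bigr)\,.
$$
As $V\geq3W/4-C$, the inequality \eqref{basic} yields \eqref{key} with $F=C(\ell\sigma+\norm{\nabla V})$. The divergence theorem gives $\int_{\norm{y}\leq r}\sigma^2dy\leq Cr^{d+p-2}$, and \eqref{WF} follows.

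\smallskip
{\it Step 3. The condition $\mathbf{C}_1$.} We first treat one coordinate and omit its index, so that $V$ is a function on the line. Put $x=V'(y)$, $V^*(t)=\sup_z(tz-V(z))$, and now let
$$
D(t)=V(y)-ty+V^*(t)\,.
$$
This function of $t$ is convex and nonnegative, and $D(x)=0$. Chernoff's bound on each side of $x$ gives
\begin{equation}\label{chern}
\nu_y(D>r)\leq2e^{-r}\quad(r\geq0)\,,\qquad\text{and hence}\quad\av{e^{D/2}}\leq3\,.
\end{equation}

Let $J\subset V'(\R)$ be a compact interval containing $0$, and let $t^J$ be the point of $J$ nearest to $t$. Define
\begin{gather*}
A^J_t(y)=t^Jy-V^*(t^J)\,,\qquad W^J(y)=\max_{t\in J}\bigl(ty-V^*(t)\bigr)=V(y)-D(x^J)\,,\\
B^J=W^J-A_t^J=D(t^J)-D(x^J)\,,\qquad Q^J=V''e^{(W^J-V)/2}\,.
\end{gather*}
We have $0\leq W^J\leq V$. If $t^J\neq x^J$, then $t^J$ lies between $x$ and $t$. Therefore $0\leq B^J\leq(D(t)-D(x^J))_+$, and \eqref{chern} gives $\av{(B^J)^4}\leq48e^{W^J-V}$. Thus
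\begin{equation}\label{BJ}
0\leq B^J\leq D\,,\qquad\sqrt{V''}\,\av{(B^J)^4}^{1/4}\leq3\sqrt{Q^J}\,.
\end{equation}

By $\mathbf{C}_1$ and convexity, there is $K>0$ such that $V'(y)e^{-K|y|}\to0$ as $|y|\to\infty$. For every fixed $J$ the function $Q^J$ is integrable. Indeed, on a half-line where $V'$ is bounded, $V''$ is integrable. On a half-line where $V'$ is unbounded, $(V-W^J)/|y|\to\infty$, while $\int_y^{y+1}V''\leq Ce^{K|y|}$.

We use three intervals. The first is a fixed interval $J_0=[-\alpha,\alpha]$ with $\alpha>0$. The other two depend on a large integer $n$ and serve only to secure \eqref{fin}. Suppose that $V'$ is unbounded above. Let $y_n$ maximize $V'(y)e^{-Ky}$ on $[n,\infty)$, and put
$$
M=V'(y_n)/2\,,\qquad J_+=[0,M]\,,\qquad\eta_+=2K/M\,.
$$
Then $M\to\infty$ as $n\to\infty$. For $y\geq y_n$ we have
$$
V'(y)\leq2Me^{K(y-y_n)}\,,\qquad V(y)-W^{J_+}(y)\geq M(y-y_n)\,.
$$
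Integration by parts gives, for $M\geq4K$,
$$
\int_{y_n}^\infty Q^{J_+}dy\leq\frac M2\int_{y_n}^\infty V'(y)e^{-M(y-y_n)/2}dy\leq4M\,.
$$
The integral of $Q^{J_+}$ over $[0,y_n]$ is at most $V'(y_n)=2M$, and $Q^{J_+}=Q^{\{0\}}$ on $(-\infty,0]$. Hence
\begin{equation}\label{small}
\eta_+^2\int Q^{J_+}dy\leq\frac{4K^2(6M+C)}{M^2}\to0\,,\quad n\to\infty\,.
\end{equation}
If $V'$ is bounded above, put $J_+=\{0\}$ and $\eta_+=0$. Define $J_-$ and $\eta_-$ symmetrically on the negative half-line. Now take
$$
A_t=\eps A_t^{J_0}+\sum_\pm\eta_\pm A_t^{J_\pm}\,,\qquad
w_n=\eps W^{J_0}+\sum_\pm\eta_\pm W^{J_\pm}\,,\qquad B=w_n-A_t\,.
$$
For large $n$ we have $\eps+\eta_++\eta_-\leq1/8$. Then $|s(t)|\leq|t|$, $B\geq0$, and $\av{e^{4B}}\leq3$ by \eqref{chern} and \eqref{BJ}. So $e^{-w_n}\leq u\leq3e^{-w_n}$. Next,
$$
v=e^{-w_n}\bigl(\av{(t-x)(e^B-1)}-\av{s(t)e^B}\bigr)\,.
$$
Using $e^B-1\leq Be^B$, H\"older's inequality and \eqref{BJ}, we obtain
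\begin{gather*}
|v|\leq Ce^{-w_n}\bigl(\eps(1+\sqrt{Q^{J_0}})+r_n\bigr)\,,\\
r_n=\sum_\pm\Bigl(\eta_\pm\sqrt{Q^{J_\pm}}+\min\bigl(2K,\,\eta_\pm\av{t^2}^{1/2}\bigr)\Bigr)\,,
\end{gather*}
where $C$ does not depend on $\eps$ or $n$. By \eqref{small} and dominated convergence, $\int r_n^2e^{-c|y|}dy\to0$ for every $c>0$.

On a half-line where $V'$ is unbounded, $\eta_\pm W^{J_\pm}(y)\geq2K|y|-C_n$, while $\av{t^4}^{1/2}\leq Ce^{2K|y|}$ by \eqref{mom}. On a half-line where $V'$ is bounded, so is $\av{t^4}$. In both cases
\begin{equation}\label{fin1}
\av{(1+|t-s(t)-x|^2)e^{-A_t}}\leq Ce^{-w_n}\bigl(1+\av{t^4}^{1/2}\bigr)\leq C_ne^{-\eps W^{J_0}}\,.
\end{equation}

We return to $\R^d$. Let $A_t$, $w_n$ and $r_n$ now denote the sums of these functions over the coordinates, and let $W_0$ and $F_0$ be the sums of $W^{J_0}$ and of $1+\sqrt{Q^{J_0}}$. Since $W^{J_0}(y)=\alpha|y|+O(1)$, the pair $1+W_0$, $F_0$ satisfies \eqref{WF} with $p=1$. The law $\nu_y$ is a product. Hence \eqref{fin1} implies \eqref{fin}, $u=\prod u_i$, and the $i$-th component of $v$ is $v_i\prod_{j\neq i}u_j$. By \eqref{basic}, the number $\Phi_n=\int\norm{g}^2e^{-w_n}m\,dy$ is finite and
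$$
\Phi_n\leq C\int\norm{g}\,(\eps F_0+r_n)\,e^{-w_n}m\,dy\,.
$$
Keep $\eps$ fixed and let $n\to\infty$. We have $w_n\geq\eps W_0$, $w_n\to\eps W_0$ pointwise, and $\int r_n^2e^{-\eps W_0}m\,dy\to0$. By the Cauchy--Schwarz inequality, the sequence $\Phi_n$ is bounded and the term with $r_n$ tends to zero. Fatou's lemma now shows that $\Phi(\eps)<\infty$ and that \eqref{key} holds with $W=1+W_0$ and $F=CF_0$.

\smallskip
{\it Step 4. The differential inequality.} Since $\cI=\infty$, the regularly varying function $\kappa(r)=r^{d-2}\mu(r)$ has nonpositive index. If the index is negative, we replace $\mu$ by the larger function $C(1+r)^{2-d}$. So we may assume that $\kappa$ is slowly varying. Potter's bound \cite[Theorem~1.5.6]{BGT} gives $\kappa(r)\leq C\kappa(R)\max(r/R,R/r)^{1/2}$ for $r,R\geq1$. Put $R=\eps^{-1/p}$. Summing over dyadic shells and using \eqref{WF}, we find
$$
\int\frac{F^2}{W}e^{-\eps W/2}m\,dy\leq C\sum_{j\geq0}2^{jp}\kappa(2^j)e^{-c(2^j/R)^p}\leq\frac{C\kappa(R)}\eps\,.
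$$
On $(0,1/16)$ the function $\Phi$ is differentiable, and $-\Phi'(\eps)=\int\norm{g}^2We^{-\eps W}m\,dy$. The Cauchy--Schwarz inequality in \eqref{key} therefore gives
$$
\Phi(\eps)^2\leq-C\eps\,\kappa(\eps^{-1/p})\,\Phi'(\eps)\,.
$$
If $g$ does not vanish almost everywhere on $\{m>0\}$, then $\Phi>0$, and integration of $(1/\Phi)'$ yields
$$
\frac1{\Phi(1/16)}\geq c\int_0^{1/16}\frac{d\eps}{\eps\,\kappa(\eps^{-1/p})}=cp\int_{16^{1/p}}^\infty\frac{dr}{r\kappa(r)}=\infty\,.
$$
This contradiction proves a).

\smallskip
b) Let $\Theta'$ be the set where $\delta_\nu$ has finite risk. If it is empty, any constant dominates $\delta_\nu$. Otherwise take a prior with weights $\pi_j$ at finitely many points $\theta_j\in\Theta'$, and put
$$
f(y)=\Bigl(\sum_j\pi_je^{\theta_j\cdot y-\psi(\theta_j)-V(y)}\Bigr)^{1/2}\,.
$$
The marginal density is $f^2m$ and the Bayes estimator is $\delta_\nu+2\nabla f/f$. Its gain in Bayes risk over $\delta_\nu$ equals $4\int\norm{\nabla f}^2m\,dy$. The condition $\cI<\infty$ forces $\int_1^\infty r^{d-1}\mu\,dr=\infty$. Since $\int f^2m\,dy=1$, we have $\liminf_{r\to\infty}f(r\xi)=0$ for almost all unit vectors $\xi$. For these $\xi$,
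$$
f(\xi)^2\leq\cI\int_1^\infty\norm{\nabla f(r\xi)}^2r^{d-1}\mu(r)\,dr\,.
$$
Integration over the unit sphere shows that the gain is at least $4\sum\pi_j\beta(\theta_j)$, where
$$
\beta(\theta)=\cI^{-1}\int_{\norm{\xi}=1}e^{\theta\cdot\xi-\psi(\theta)-V(\xi)}d\xi>0\,.
$$
Consider the sets $\mathcal K_\theta=\{\delta:\cR(\theta,\delta)\leq\cR(\theta,\delta_\nu)-\beta(\theta)\}$, $\theta\in\Theta'$. Any finitely many of them intersect. Otherwise the point $(\cR(\theta_j,\delta_\nu)-\beta(\theta_j))_j$ could be separated from the convex set of vectors lying above some risk vector, and this would give a prior with gain at most $\sum\pi_j\beta(\theta_j)$. For a fixed $\theta_0\in\Theta'$, the sets $\mathcal K_\theta\cap\mathcal K_{\theta_0}$ are convex and bounded in $L^2(\Pb_{\theta_0})$, and closed by Fatou's lemma. They are thus weakly compact and have a common point, which dominates $\delta_\nu$. \qed

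\bigskip
The next theorem shows that $\mathbf{L}$ alone is not sufficient. The exponential rate in $\mathbf{C}_1$ cannot be increased, and the upper and lower bounds in $\mathbf{C}_2$ cannot have different powers.

\begin{thm}\label{Th3}
a) Let $\omega(y)\to\infty$ as $y\to\infty$. There is a family in Hudson's class, with $d=1$, such that $\mathbf{H}$ and $\mathbf{L}$ hold, all moments of $X$ are finite, $V(y)\leq e^{|y|\omega(|y|)}$ for large $|y|$, and $X$ is inadmissible.\\
b) Let $L_1,L_2$ be the Laplace transforms of symmetric probability measures on the line, with $\ln L_i(y)\asymp|y|^{p_i}$ as $|y|\to\infty$, where $p_i\geq1$. Then the carrier $h(y)=1/(L_1(y_1)+L_2(y_2))$ satisfies $\mathbf{H}$ and $\mathbf{L}$, and $X$ is admissible if and only if $p_1=p_2$.
\end{thm}

For instance, $X$ is inadmissible for $h(y)=1/(\cosh y_1+e^{y_2^2/2})$.

\smallskip
{\bf Proof.} a) Put $t_0=0$, $t_1=8$, $y_1=0$, and write $\gamma_k=t_k/(k+1)^2$. For $k\geq2$ let $t_k=\exp(3\gamma_{k-1}y_k)$. Here $y_k\geq4(y_{k-1}+1)$ is chosen so large that $t_k\geq4t_{k-1}$, that $\omega\geq3\gamma_{k-1}+1$ on $[y_k,\infty)$, and that
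\begin{equation}\label{choice}
\gamma_ke^{-(k+1)^2-2}>3k\gamma_{k-1}^2e^{2\gamma_{k-1}y_k}\,.
\end{equation}
For $k\geq1$ the sequences $\gamma_k\geq2$ and $t_k-2\gamma_k$ increase to infinity. Let $V_0$ be the continuous function which vanishes on $(-\infty,0]$ and has slope $t_k$ on $[y_k,y_{k+1}]$. Denote its affine pieces by $l_0=0,l_1,l_2,...$, and set
$$
1/h=L=\sum_{k\geq0}e^{l_k}\,.
$$
For each $y$, all but at most one of the differences $l_k(y)-l_{k-1}(y)=(t_k-t_{k-1})(y-y_k)$ have absolute value at least $16$. Hence $V_0\leq V\leq V_0+1$. We obtain a Hudson family with $X=V'(Y)>0$ and $\Theta=(0,\infty)$ for which $\mathbf{L}$ holds. On $[y_k,y_{k+1}]$, $k\geq2$, we have $V(y)\leq t_k(y+1)\leq e^{y\omega(y)}$.

For $y\leq y_{k+1}-1$ convexity gives $V'(y)\leq t_k+1$. For $y\geq y_k-1$ we have $V(y)\geq3t_{k-1}y/4$, so $\Pb_\theta(Y\geq y_k-1)\leq C_\theta e^{-t_{k-1}y_k/2}$ for large $k$. Since $\ln t_k=3t_{k-1}y_k/k^2$, all moments of $X$ are finite.

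Put $z_j=y_j+1/\gamma_j$ and $I_j=[z_j,z_j+1]$, and define
$$
\delta^*=X-\sum_{j\geq1}\gamma_j\mathbf{1}_{I_j}(Y)\,.
$$
On $I_j$ we have $V'\geq\gamma_j(V(z_j)-V(y_j))\geq t_j-\gamma_j$. In particular, $0\leq\delta^*\leq X$. Fix $\theta>0$ and let $u(y)=e^{\theta y-V(y)}$, so that $(V'-\theta)u=-u'$. Then
$$
\cR(\theta,X)-\cR(\theta,\delta^*)=e^{-\psi(\theta)}\sum_{j\geq1}S_j\,,\qquad
S_j=\gamma_j\int_{I_j}\bigl(2(V'-\theta)-\gamma_j\bigr)u\,dy\,.
$$
Let $k\geq1$ be the least index with $\theta\leq t_k-2\gamma_k$. For $j\geq k$ we have $V'-\theta\geq\gamma_j$ on $I_j$, so
$$
S_j\geq\gamma_j\bigl(u(z_j)-u(z_j+1)\bigr)\geq\gamma_ju(z_j)/e>0\,.
$$
With $u_*=e^{\theta y_k-V_0(y_k)}$ this gives $S_k\geq\gamma_ke^{-(k+1)^2-2}u_*$. If $k\geq2$, the slope of $\theta y-V_0(y)$ on $[0,y_k]$ exceeds $-2\gamma_{k-1}$. Hence, for $j<k$,
$$
S_j\geq-(2\gamma_j+\gamma_j^2)\max_{[0,y_k]}u\geq-3\gamma_{k-1}^2e^{2\gamma_{k-1}y_k}u_*\,.
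$$
By \eqref{choice}, $\sum S_j>0$. So $\delta^*$ dominates $X$.

\smallskip
b) The condition $\mathbf{L}$ holds with a measure carried by the two axes. The condition $\mathbf{H}$ holds because $\nabla V$ grows polynomially and the log-concave densities $p_\theta$ have exponential tails. If $p_1=p_2$, then $\mathbf{C}_2$ holds and $X$ is admissible.

Let $p_1<p_2$. Choose $\alpha\in(p_1/p_2,1)$, and then $c>0$ and $N>1$ such that
$$
\lambda:=1+\frac c2<\frac{N-1}{\alpha(N+1)}\,.
$$
For a large constant $K$ write $s=K+|Y_1|$ and $r=|Y_2|$, and put
$$
\delta^*=\Bigl(X_1\,,\ X_2-\frac{c\,Y_2}{(s+r)(s^\alpha+r)}\Bigr)\,.
$$
The formula \eqref{stein} gives
$$
\cR(\theta,X)-\cR(\theta,\delta^*)=2c\,\E_\theta S(s,r)\,,\qquad S(s,r)=\frac{s^{1+\alpha}-\lambda r^2}{(s+r)^2(s^\alpha+r)^2}\,.
$$
We integrate first in $y_1$. By symmetry, $e^{\theta_1y_1}$ may be replaced by $\cosh\theta_1y_1$, which is nondecreasing in $s$. As a function of $s$, $S$ changes sign at most once, from minus to plus. It therefore suffices to show that, for all $r\geq0$,
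$$
T(r)=\int_K^\infty S(s,r)\,w(s,r)\,ds>0\,,\qquad w(s,r)=\frac{L_2(r)}{L_1(s-K)+L_2(r)}\leq1\,.
$$
This is clear if $\lambda r^2\leq K^{1+\alpha}$. In the opposite case $r$ is large and $r/N>K^\alpha$, provided that $K$ is large. In the range $r/N\leq s^\alpha\leq Nr$ we have $\ln L_1(s-K)\leq Cr^{p_1/\alpha}=o(r^{p_2})$. So in this range $w\to1$ and $s/(s+r)\to1$ as $r\to\infty$, uniformly in $s$ and $K$. Consequently
\begin{align*}
T(r)&\geq(1-o(1))\int_{r/N\leq s^\alpha\leq Nr}\frac{s^{\alpha-1}ds}{(s^\alpha+r)^2}-\lambda\int_0^\infty\frac{ds}{(s+r)^2}\\
&=\frac1r\Bigl(\frac{N-1}{\alpha(N+1)}-\lambda-o(1)\Bigr)\,.
\end{align*}
This is positive when $K$ is large enough, and then $\delta^*$ dominates $X$. \qed

\bigskip
\section{Examples and corollaries}

In this section we check the condition $\mathbf{L}$ for particular distributions. We use the fact that a Laplace transform which is finite on the whole line extends to an entire function.

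\textbf{Example 1.} Let $X\sim\mathcal N_d(\theta,\Sigma)$ with a known nonsingular $\Sigma$. Then $Y=\Sigma^{-1}X$ and $1/h(y)=\exp(y\cdot\Sigma y/2)$. The conditions $\mathbf{L}$ and $\mathbf{C}_2$ hold, and we recover Stein's theorem. Now let $h=e^{-P}$ with a convex polynomial $P$. By the theorem of Marcinkiewicz \cite{Lukacs}, a cumulant function on the line cannot be a polynomial of degree greater than two. Restricting $P$ to lines, we get

\begin{cor}
Let $h=e^{-P}$ in \eqref{den}, where $P$ is a convex polynomial. Then $X$ is admissible if and only if $d\leq2$ and the family is normal.
\end{cor}

\textbf{Example 2.} Let $X_1,...,X_d$ be independent with densities $x^{\theta_i-1}e^{-x}/\Gamma(\theta_i)$, $x>0$. Here $Y_i=\ln X_i$, and for one coordinate
$$
\frac1{h(y)}=\exp(e^y)=\sum_{k\geq0}\frac{e^{ky}}{k!}\,.
$$
So $\mathbf{L}$ and $\mathbf{C}_1$ hold, and $X$ is admissible for $d\leq2$. The prior has mass $1/k$ at each positive integer $k$ and infinite mass at the boundary point $0$. Note that $V=e^y$ has exactly the critical growth found in Theorem~\ref{Th3}\,a).

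Suppose now that a coordinate is observed $n\geq2$ times. The sum of the logarithms is sufficient, and its carrier $h_n$ is determined by $\int e^{\theta y}h_n(y)\,dy=\Gamma(\theta)^n$. The estimator \eqref{X} is the conditional mean of one observation given this sum, and $\mathbf{H}$ holds. Laplace inversion and the identity $\Gamma(\theta+1)=\theta\Gamma(\theta)$ give
$$
h_n^{(n)}(y)=(-1)^ne^yh_n(y)\,.
$$
In the variable $z=e^y$, the only finite singular point of this equation is $z=0$. It is regular and all its exponents are zero. By the Frobenius method,
$$
h_n(y)=\sum_{j=0}^qy^jF_j(e^y)\,,
$$
where the $F_j$ are entire and $F_q$ is a nonzero multiple of $\sum_k(-1)^{nk}z^k/(k!)^n$. This series has the non-integer order $1/n$, so it has infinitely many zeros. As the integer $l$ tends to infinity, $(2\pi il)^{-q}h_n(y+2\pi il)\to F_q(e^y)$ locally uniformly. By Hurwitz's theorem, $h_n$ has complex zeros. Thus $1/h_n$ is not entire, and $\mathbf{L}$ fails.

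\begin{cor}
Consider independent samples of sizes $n_1,...,n_d$ from gamma laws with known scales. The minimum variance unbiased estimator of the vector of shapes is admissible if and only if $d\leq2$ and all $n_i=1$.
\end{cor}

In particular, an improvement for two gamma shapes, as in \cite{KP}, is impossible without a restriction on the parameter set.

\bigskip
\textbf{Example 3.} Let $(Z_0,...,Z_d)$ have the Dirichlet law with parameters $(n-\sum\theta_i,\theta_1,...,\theta_d)$, where the precision $n>0$ is known. For $d=1$ this is the beta law. With $Y_i=\ln(Z_i/Z_0)$ we have
$$
\frac1{h(y)}=\Bigl(1+\sum_{i=1}^de^{y_i}\Bigr)^n\,,\qquad X_i=nZ_i\,.
$$
The set $\Theta$ is a simplex, so Theorem~\ref{Th1}\,c) applies. For integer $n$ the condition $\mathbf{L}$ holds with a multinomial measure. For other $n$, the restriction $(1+de^y)^n$ of $1/h$ to the diagonal is not entire.

\begin{cor}\label{Cor_beta}
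The vector $(Z_1,...,Z_d)$ is admissible for its mean if and only if $d\leq2$ and the precision $n$ is an integer.
\end{cor}

\textbf{Example 4.} For the multivariate hyperbolic distribution, $h(y)=\exp(-\sqrt{1+\norm{y}^2})$ and $\Theta$ is the open unit ball. The restriction of $1/h$ to an axis is not entire, so $\mathbf{L}$ fails. Theorem~\ref{Th2} supplies admissible estimators. For $\beta>0$ let $\nu_\beta$ have the density $(1-\norm{t}^2)^{\beta-1}$ on $\Theta$. It satisfies $\mathbf{C}_2$ with $p=1$. Its one-dimensional marginals have densities proportional to $(1-t^2)^{\beta+(d-3)/2}$, and therefore $m(y)\asymp(1+\norm{y})^{-\beta-(d-1)/2}$.

\begin{cor}
In the hyperbolic family, $X=Y/\sqrt{1+\norm{Y}^2}$ is inadmissible for every $d\geq1$. The estimator $\delta_{\nu_\beta}$ is admissible if and only if $\beta\geq(d-3)/2$.
\end{cor}

\bigskip
\section{Numerical illustration}

The gain caused by the failure of $\mathbf{L}$ can be substantial even for $d=1$. Take the beta law of Corollary~\ref{Cor_beta} with $n=1/2$, that is, $Z\sim Beta(\theta,1/2-\theta)$ with $0<\theta<1/2$. We compare
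$$
X=\frac Z2\qquad\text{and}\qquad\delta^*=\frac{1+(2Z-1)^3}4=X-Z(1-Z)(2Z-1)\,.
$$
Both risks can be computed exactly, so no simulation is needed. Put $P=\theta(1/2-\theta)$ and $m_j=\E_\theta(Z(1-Z))^j$. The beta integral gives
$$
m_1=\frac{4P}3\,,\qquad m_2=\frac{4P+6}{35}\,m_1\,,\qquad m_3=\frac{4P+20}{99}\,m_2\,,
$$
and $\cR(\theta,X)=m_1/2$. Since $dZ/dY=Z(1-Z)$, the formula \eqref{stein} shows that the risk difference is $-2(6m_2-m_1)+m_2-4m_3$. Hence
$$
\frac{\cR(\theta,\delta^*)}{\cR(\theta,X)}=1-\frac{168+9544P+128P^2}{3465}<1\,.
$$
Table~\ref{tab} lists the ratio $R^*=\cR(\theta,X)/\cR(\theta,\delta^*)$, which is symmetric about $\theta=1/4$.

\begin{table}[H]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$\theta$&$\to0$&0.05&0.10&0.15&0.20&0.25\\
\hline\hline
$R^*$&1.051&1.124&1.189&1.239&1.272&1.283\\
\hline
\end{tabular}
\smallskip
\caption{Exact risk ratios for the beta distribution with $n=1/2$}
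\label{tab}
\end{table}

The risk is reduced by about $5\%$ near the endpoints and by $22\%$ at the centre. For $n=1$, by Corollary~\ref{Cor_beta}, no estimator dominates $X$.

\bigskip
\section{Conclusion}

For independent observations with an exponential moment, and for dependent observations with a bounded natural parameter set, there are only two possibilities. If $1/h$ is a Laplace transform, the unbiased estimator is admissible exactly for $d\leq2$, as in the normal case. Otherwise it can be improved in every dimension.

We do not have a criterion for the families which satisfy $\mathbf{L}$ but neither $\mathbf{C}_1$ nor $\mathbf{C}_2$. Theorem~\ref{Th3} shows that such a criterion cannot depend on the marginal density alone, since $m=1$ both in its inadmissible examples and in the admissible cases of Theorem~\ref{Th1}.

\end{document}
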